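# LATENT MANIFOLD DIMENSION WITHOUT LOCAL EXPANSIONS: IDENTIFIABILITY AND RECOVERY VIA INTEGRATION BY PARTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recent paper shows that data lying in a thin tube around a manifold determine the dimension of that manifold. It also shows that the *local Hessian spectral dimension* (LHSD) recovers this dimension at intermediate diffusion scales, and it finds the exact order of the bias. We give a short proof of these results under the same hypotheses. Identifiability follows by examining one farthest point, with no algebraic topology. For recovery, one inequality removes the noise from the Gaussian weight, and one integration-by-parts identity then gives the local covariance. The same identity gives the matching lower bound. The constants obtained do not involve the ambient dimension.

## 1 INTRODUCTION

The Hessian of a Gaussian-smoothed log-density separates the directions along a data manifold from the directions across it. Osada [14] turned this observation into a dimension estimator, LHSD. The paper [1] analyzes LHSD under arbitrary bounded normal noise and settles two questions:

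- **(Q1)** Can manifolds of different dimensions produce the same noisy distribution?
- **(Q2)** How close is LHSD to the latent dimension at a given diffusion scale?

We take its main theorem to be the recovery theorem [1, Theorem 4.2], together with the identifiability theorem on which it rests [1, Theorem 2.1] and the matching lower bound [1, Theorem 4.3]. The original proofs use homology, uniform graph charts, a weighted total-variation expansion around a Gaussian, and a separate expansion on the sphere. We reprove all three statements without these tools.

- **Identifiability.** If one manifold has larger dimension than another, it must bend sharply at the point where it is farthest from the other. The reach bound forbids this (Theorem 2.1).
- **Recovery.** Two choices of test function in the divergence theorem give the local covariance to the required accuracy. The resulting error bound also drops the factor $D-d$ of [1] (Theorem 4.1).
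- **Sharpness.** One of the same test functions, combined with Cauchy–Schwarz, bounds the bias from below (Theorem 4.2).

Beyond textbook calculus and linear algebra, the only imported result is Federer's reach inequality. Appendix A discusses earlier work, and Appendices B–D contain the complete proofs.

## 2 TUBULAR NOISE MODEL AND IDENTIFIABILITY

### 2.1 The model

We use the model of [1]. Let $1\le d<D$ and $\beta\ge2$ be integers, and write $|\cdot|$ for the Euclidean norm. An observation is $Y=X+\xi\in\mathbb R^D$, subject to three assumptions.

**Assumption 2.1** (Manifold). *$\mathcal M\subset\mathbb R^D$ is a compact connected embedded $C^{\beta+1}$ manifold of dimension $d$, without boundary. Its reach is at least $\tau_0$, and its radius and volume obey fixed bounds. It has at most $J_0$ charts $g_j:\mathbb B_d(0,r_0)\to\mathcal M$ such that the sets $g_j(\mathbb B_d(0,r_0/2))$ cover $\mathcal M$ and*
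$$c_gI_d\preceq Dg_j^\top Dg_j\preceq C_gI_d,\qquad \|g_j\|_{C^{\beta+1}}\le L_g .$$

**Assumption 2.2** (Density). *$X$ has a density $f$ on $\mathcal M$ with $0<f_-\le f\le f_+$ and $\|f\|_{C^\beta}\le L_{\mathcal F}$.*

**Assumption 2.3** (Noise). *Almost surely, $\xi\in N_X\mathcal M$ and $|\xi|\le\xi_0$.*

With all bounds fixed, $\mathcal P_d$ denotes the set of resulting laws $Q$ of $Y$. If $Q$ lies in $\mathcal P_d$ for exactly one $d$, that value is its *latent manifold dimension* (LMD).

Implicit constants depend only on $d,\tau_0,f_\pm$ and the chart bounds. Subscripts indicate any further dependence.

### 2.2 Identifiability

**Theorem 2.1** (Identifiability; [1, Theorem 2.1]). *If $2\xi_0<\tau_0$, the classes $\mathcal P_1,\dots,\mathcal P_{D-1}$ are pairwise disjoint. Hence every $Q\in\mathcal P_d$ has LMD equal to $d$.*

Appendix C contains the proof.

## 3 LHSD AND GAUSSIAN LOCALIZATION

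Let $q_\sigma$ be the density of $Q*\mathcal N(0,\sigma^2I_D)$, and let $\mathbb P$ be the law of $(X,\xi)$. For a query $y$, define a probability measure $\Pi$ and a matrix $S$ by
$$d\Pi\propto e^{-|Y-y|^2/2\sigma^2}\,d\mathbb P,\qquad S:=\sigma^{-2}\operatorname{Cov}_\Pi(Y).$$
Differentiation under the integral gives $\sigma^2\nabla\log q_\sigma(y)=\mathbb E_\Pi Y-y$ and $\nabla_y\mathbb E_\Pi Y=S$. Therefore
$$A(y):=-\sigma^2\nabla^2\log q_\sigma(y)=I_D-S. \tag{1}$$

**Definition 3.1** (Calibrated LHSD [1, 14]). *For a fixed threshold $\varpi\in(0,1)$, set*
$$T_{\sigma,\varpi}(Q)(y):=\operatorname{tr}\bar\phi_\varpi(A(y)),\qquad \bar\phi_\varpi(\lambda):=\frac{\varpi^4(1-\lambda^4)}{\varpi^4+\lambda^4}.$$

The formula for the filter gives
$$0\le1-\bar\phi_\varpi(\lambda)\le(1+\varpi^{-4})\lambda^4\quad(\lambda\in\mathbb R),\qquad \tfrac12\varpi^4s\le\bar\phi_\varpi(1-s)\le4s\quad(0\le s\le1). \tag{2}$$

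## 4 RECOVERY AT INTERMEDIATE DIFFUSION SCALES

We turn to **(Q2)**. Let $\Lambda_f$ bound $\|\nabla^2_{\mathcal M}\log f\|_\infty+\|\nabla_{\mathcal M}\log f\|_\infty^2$ over the class, and put
$$\varepsilon:=(\xi_0/\sigma)^2+(\sigma/\tau_0)^2+\sigma^2\Lambda_f,\qquad \mathfrak B_{\xi_0}(\sigma):=\sup_{Q\in\mathcal P_d}\|T_{\sigma,\varpi}(Q)-d\|_{L^\infty(Q)}.$$

The proof is modeled on the computation of a Gaussian variance by integration by parts. The measure $\Pi$ may be too rough for this, since the noise law is arbitrary. Normality of the noise, however, puts $\Pi$ within $O(\varepsilon)$ of a measure whose weight depends on $X$ alone. For that measure we integrate by parts over the whole manifold.

**Theorem 4.1** (Recovery; [1, Theorem 4.2]). *There is a constant $\varepsilon_0>0$ for which the following holds whenever $\varepsilon\le\varepsilon_0$. One has $2\xi_0<\tau_0$, so every $Q\in\mathcal P_d$ has LMD $d$. For $Q$-almost every $y$, the eigenvalues $\lambda_1\le\dots\le\lambda_D$ of $A(y)$ satisfy*
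$$\sum_{j\le d}|\lambda_j|+\sum_{j>d}|\lambda_j-1|\lesssim\varepsilon, \tag{3}$$
*and*
$$-C_\varpi\varepsilon^4\le T_{\sigma,\varpi}(Q)(y)-d\le C\varepsilon. \tag{4}$$
*In particular, $\mathfrak B_{\xi_0}(\sigma)\lesssim_\varpi d\varepsilon^4+(D-d)\varepsilon$.*

For the lower bound we use the two-shell example of [1]. Let $\Theta$ be uniform on the unit sphere $\mathbb S^d\times\{0\}^{D-d-1}$, let $B$ be an independent fair sign, and let $Q_\circ$ be the law of $(\tau_0+B\xi_0)\Theta$.

**Theorem 4.2** (Sharp bias; [1, Theorem 4.3]). *Suppose that $\tau_0^2\Lambda_f\le C_{\rm den}$ and $Q_\circ\in\mathcal P_d$. There is $c_{\rm loc}\in(0,1/\sqrt2)$, independent of $\xi_0$ and $\sigma$, such that*
$$\mathfrak B_{\xi_0}(\sigma)\asymp_{\varpi,C_{\rm den}}(\xi_0/\sigma)^2+(\sigma/\tau_0)^2\qquad\text{if } \xi_0/\sigma\le c_{\rm loc}\text{ and }\sigma/\tau_0\le c_{\rm loc}. \tag{5}$$
*As $\xi_0\downarrow0$, the infimum of the bias over these scales has order $\xi_0/\tau_0$, and any choice $\sigma^2\asymp\xi_0\tau_0$ achieves this order.*

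Both theorems are proved in Appendix D.

## 5 DISCUSSION

LHSD depends on the localized law only through its covariance, so the law itself need not be approximated. This accounts for most of the savings listed below.

| Task | Argument in [1] | Argument here |
|---|---|---|
| Identifiability | Homotopy equivalence and $\mathbb Z_2$ homology | One farthest point |
| Rotation of tangent spaces | Pointwise estimates and uniform graphs (Lemma F.1) | A linear test function |
| Local covariance | Gaussian comparison and off-chart tails (Lemmas F.2–F.3) | One reweighting and one identity |
| Eigenvalues | Schur complement (Lemma F.4) | Interlacing and a trace |
| Sharpness | Likelihood expansion on two hemispheres (Lemma F.5) | Cauchy–Schwarz in the same identity |

### 5.1 Limitations

Charts are still used once, for a crude bound on the mass of balls, so the constants depend on the chart bounds. The boundary counterexample, minimax rates and fine-scale examples of [1] are separate results. We neither use nor reprove them.

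# APPENDIX

## A RELATED WORK

**Gaussian smoothing near a manifold.** Identity (1) is the second-order form of Tweedie's formula [7]. Chen et al. [4] expand the log-density Hessian in exponential coordinates for uniform sampling. Qiao and Yao [15] obtain the block structure of the posterior covariance under weaker smoothness, with an $o(1)$ relative error in the tangent block. Seo et al. [18] prove an $O(\sigma^2)$ bias bound for a related scalar statistic. These works smooth a law supported exactly on the manifold. For bounded normal noise, the only earlier proof of Theorems 4.1–4.2 that we know is that of [1].

**Stability of local covariances.** Transferring a covariance estimate between nearby measures is a standard step in local PCA. It is done with total variation in [3] and with Wasserstein distance in [12].

**Integration by parts.** Lemma D.2 is the first variation formula with a Gaussian weight, a manifold version of Stein's identity [19]. Such formulas are familiar from mean curvature flow [11, 6]. Controlling the tilt of tangent planes by the height above a fixed plane is the idea of Allard's tilt-excess inequality [2]. In score matching, Rawal [17] applies a Stein identity in local coordinates to expand a posterior mean. Our variance lower bound follows the Cramér–Rao argument.

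**Farthest points.** Detecting curvature at a farthest point is classical [5]. Related curvature bounds for closed submanifolds of bands and tubes appear in [9, 16].

**Relation to the present work.** The model, the three theorems and the example $Q_\circ$ are due to [1]. From that paper we also take the $2\xi_0$ proximity of competing manifolds, the treatment of the filter, and the observation that normality makes the noise cross term small. Our contribution is to combine the classical tools above into a shorter proof, with the refinements in (3) and (4).

## B GEOMETRIC PRELIMINARIES

Write $P_p$ for the orthogonal projector onto $T_p\mathcal M$, and $P_p^\perp=I_D-P_p$. Federer's inequality [8, Theorem 4.18] says that a submanifold of reach at least $\tau_0$ satisfies
$$|P_p^\perp(q-p)|\le\frac{|q-p|^2}{2\tau_0}\qquad(p,q\in\mathcal M). \tag{6}$$
Letting $q\to p$ along a curve bounds the second fundamental form by $|\mathrm{II}(a,a)|\le|a|^2/\tau_0$. For each unit normal $n$, the symmetric form $\langle n,\mathrm{II}\rangle$ thus has norm at most $1/\tau_0$. With $H:=\operatorname{tr}\mathrm{II}$ the mean curvature vector, this gives the standard bounds (cf. [13])
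$$|\mathrm{II}(a,b)|\le|a||b|/\tau_0,\qquad|H|\le d/\tau_0. \tag{7}$$

**Lemma B.1** (Moments). *Let $x\in\mathcal M$ and $0<h\le\tau_0$. The probability measure $d\nu\propto e^{-|X-x|^2/2h^2}d\mathbb P$ satisfies $\mathbb E_\nu|X-x|^8\lesssim h^8$.*

*Proof.* Put $m(r)=\mathbb P(|X-x|\le r)$. In every chart, the density of $X$ is bounded above and below by positive constants.

Cut each chart domain into boundedly many pieces of diameter at most $\sqrt{c_g}/L_g$. On each piece, Taylor's theorem gives $|g_j(a)-g_j(b)|\ge\frac12\sqrt{c_g}\,|a-b|$. Hence $m(r)\lesssim r^d$ for all $r>0$.

Conversely, write $x=g_j(a)$ with $|a|<r_0/2$. The chart maps the ball of radius $\min(r_0/2,h/\sqrt{C_g})$ about $a$ into the ball of radius $h$ about $x$, so $m(h)\gtrsim h^d$. Summing over shells,
$$h^{-8}\,\mathbb E_\nu|X-x|^8\le\frac{\sum_{k\ge0}(k+1)^8e^{-k^2/2}\,m((k+1)h)}{e^{-1/2}\,m(h)}\lesssim1.\qquad\square$$

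## C IDENTIFIABILITY

*Proof of Theorem 2.1.* Suppose $Q$ has representations $(\mathcal M_i,X_i,\xi_i)$, $i=1,2$, of dimensions $d_1>d_2$. The point $X_1+\xi_1$ has law $Q$, so it is almost surely within $\xi_0$ of $\mathcal M_2$. Since $X_1$ has full support on $\mathcal M_1$,
$$\rho:=\max_{p\in\mathcal M_1}\operatorname{dist}(p,\mathcal M_2)\le2\xi_0<\tau_0.$$
Let $p$ attain the maximum and let $q\in\mathcal M_2$ be nearest to $p$, so that $p-q\in N_q\mathcal M_2$. Because $d_1+(D-d_2)>D$, there is a unit vector $v\in T_p\mathcal M_1\cap N_q\mathcal M_2$. Choose its sign so that $\langle v,p-q\rangle\ge0$.

For small $t>0$, the vector $n=p-q+tv$ is normal to $\mathcal M_2$ at $q$ and has length at most $\tau_0$. By (6), every $z\in\mathcal M_2$ satisfies
$$|p+tv-z|^2=|n|^2-2\langle n,z-q\rangle+|z-q|^2\ge|n|^2\ge\rho^2+t^2.$$
By (7), the geodesic of $\mathcal M_1$ leaving $p$ with velocity $v$ is within $t^2/(2\tau_0)$ of $p+tv$ at time $t$. Therefore
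$$\rho^2+t^2\le\operatorname{dist}(p+tv,\mathcal M_2)^2\le\Big(\rho+\frac{t^2}{2\tau_0}\Big)^2.$$
Subtract $\rho^2$, divide by $t^2$ and let $t\downarrow0$. This gives $\rho\ge\tau_0$, a contradiction. $\square$

## D LHSD APPROXIMATION AND SHARPNESS

Throughout, $\varepsilon\le\varepsilon_0\le1/2$, and $\varepsilon_0$ is decreased finitely many times.

### D.1 Removing the noise from the weight

Put $\delta:=2\xi_0/\tau_0$. The AM–GM inequality gives $\delta\le\varepsilon$. For $Q$-almost every $y$ we can write $y=x+\eta$ with $x\in\mathcal M$, $\eta\in N_x\mathcal M$ and $|\eta|\le\xi_0$. Fix such a query, and let $\nu$ be the measure of Lemma B.1 with the slightly enlarged bandwidth
$$h^2:=\sigma^2/(1-\delta)\le2\sigma^2\le\tau_0^2.$$
Unmarked expectations, variances and covariances refer to $\nu$, as does $\|Z\|_k:=(\mathbb E|Z|^k)^{1/k}$. For vectors $Z$ and $e$, write $Z_e:=\langle Z,e\rangle$.

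Translate and change the unit of length so that **$x=0$ and $h=1$**. This does not affect $S$, $\delta$, $\varepsilon$ or the constant in Lemma B.1. In these units,
$$\|X\|_8\lesssim1,\qquad\sigma^2=1-\delta,\qquad\xi_0^2+\tau_0^{-2}+\Lambda_f\asymp\varepsilon. \tag{8}$$
We abbreviate $P_x$ to $P$.

**Lemma D.1** (Reweighting). *Every bounded real function $F$ of $(X,\xi)$ satisfies*
$$|\mathbb E_\Pi F^2-\mathbb EF^2|+|\operatorname{Var}_\Pi F-\operatorname{Var}F|\lesssim\varepsilon\|F\|_4^2.$$

*Proof.* We have $d\Pi/d\nu=e^{-\Delta}/\mathbb Ee^{-\Delta}$, where
$$\Delta=\frac{|X+\xi-\eta|^2}{2\sigma^2}-\frac{|X|^2}2=\frac{\delta|X|^2+2\langle X,\xi-\eta\rangle+|\xi-\eta|^2}{2\sigma^2}.$$
The vector $\xi$ is normal at $X$, and $\eta$ is normal at $0$. Applying (6) at both points gives $2|\langle X,\xi-\eta\rangle|\le\delta|X|^2$. Hence
$$0\le1-e^{-\Delta}\le\Delta\le2\varepsilon(1+|X|^2).$$
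By (8), $\|1-e^{-\Delta}\|_2\lesssim\varepsilon$. Thus $\mathbb Ee^{-\Delta}=1-O(\varepsilon)$ and $\|d\Pi/d\nu-1\|_2\lesssim\varepsilon$. Cauchy–Schwarz now gives $|\mathbb E_\Pi F-\mathbb EF|\lesssim\varepsilon\|F\|_2$. Apply this to $F$ and to $F^2$. $\square$

### D.2 The covariance by integration by parts

Define three vector-valued functions of $X$:
$$G:=\nabla_{\mathcal M}\log f(X),\qquad R:=P_X^\perp X+H(X),\qquad V:=X-R-G.$$
Note that $R$ is normal to $\mathcal M$ at $X$. From (6)–(8),
$$\|P^\perp X\|_4+\|R\|_4\lesssim\tau_0^{-1}\lesssim\sqrt\varepsilon,\qquad|G|\lesssim\sqrt\varepsilon,\qquad\|P^\perp Y\|_4\lesssim\sqrt\varepsilon. \tag{9}$$

**Lemma D.2** (Integration by parts). *We have $\mathbb EV=0$. For all $\psi\in C^1(\mathcal M)$ and $e\in\mathbb R^D$,*
$$\operatorname{Cov}(\psi(X),V_e)=\mathbb E\langle\nabla_{\mathcal M}\psi(X),e\rangle. \tag{10}$$
*In particular, the choice $\psi(p)=\langle p,e\rangle$ gives*
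$$\operatorname{Cov}(X_e,V_e)=\mathbb E|P_Xe|^2. \tag{11}$$

*Proof.* Under $\nu$, the density of $X$ is $w(p)\propto f(p)e^{-|p|^2/2}$, so $\nabla_{\mathcal M}\log w=G-P_pp$. The tangent field $p\mapsto P_pe$ is the gradient of $\langle p,e\rangle$, whose Hessian on $\mathcal M$ is $\langle\mathrm{II},e\rangle$. Its divergence is therefore $H_e$. Since $V=P_pp-H-G$ at $X=p$,
$$\operatorname{div}_{\mathcal M}(\psi\,w\,P_pe)=w\,\big(\langle\nabla_{\mathcal M}\psi,e\rangle-\psi V_e\big).$$
The left side integrates to zero over the closed manifold $\mathcal M$. Taking $\psi=1$ gives $\mathbb EV=0$, and (10) follows. $\square$

**Lemma D.3** (Tangent variance). *For every unit vector $e\in T_x\mathcal M$, both $\operatorname{Var}X_e$ and $\operatorname{Var}Y_e$ equal $1+O(\varepsilon)$.*

*Proof.* **Step 1: Tilt of the tangent spaces.** Define $\theta\ge0$ by
$$\theta^2:=\operatorname{tr}(P^\perp P_X)=d-\operatorname{tr}(PP_X)=\operatorname{tr}(PP_X^\perp).$$
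Sum (11) over an orthonormal basis of $N_x\mathcal M$ and use (9):
$$\mathbb E\theta^2=\mathbb E\langle P^\perp X,V\rangle=\mathbb E\langle P^\perp X,\,P^\perp X-R-G\rangle\lesssim\varepsilon.$$
The last expression in the definition of $\theta^2$ shows that $|P_X^\perp e|\le\theta$. Since $R$ and $\xi$ are normal at $X$, we get $|R_e|\le\theta|R|$ and $|\xi_e|\le\theta\xi_0$.

**Step 2: The variance.** Substituting $X=V+R+G$ twice gives
$$\operatorname{Var}X_e=\operatorname{Cov}(X_e,V_e)+\operatorname{Cov}(X_e,R_e)+\operatorname{Cov}(V_e,G_e)+\operatorname{Cov}(R_e+G_e,G_e).$$
We take the four terms in order.

1. By (11), the first equals $1-\mathbb E|P_X^\perp e|^2=1+O(\varepsilon)$.
2. By Hölder's inequality, the second has absolute value at most $2\|X\|_4\|\theta\|_2\|R\|_4\lesssim\varepsilon$.
3. By (10) with $\psi=G_e$, the third is the mean derivative of $G_e$ in the direction $a=P_Xe$. By the Gauss formula, that derivative is $\nabla^2_{\mathcal M}\log f(a,a)+\langle\mathrm{II}(a,G),e\rangle$. Its absolute value is at most $\Lambda_f+|G|/\tau_0\lesssim\varepsilon$.
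4. By (9), the fourth is $O(\varepsilon)$.

Thus $\operatorname{Var}X_e=1+O(\varepsilon)$. Adding $\xi_e$ changes the standard deviation by at most $\|\xi_e\|_2\le\xi_0\|\theta\|_2\lesssim\varepsilon$, which proves the claim for $Y_e$. $\square$

### D.3 Eigenvalues and recovery

*Proof of Theorem 4.1.* Since $2\xi_0/\tau_0\le\varepsilon<1$, Theorem 2.1 shows that the LMD is $d$.

Apply Lemma D.1 to $F=Y_e$ and to $F=|P^\perp Y|$. Together with Lemma D.3, (8) and (9), this gives
$$\langle e,Se\rangle=1+O(\varepsilon)\quad\text{for all unit }e\in T_x\mathcal M,\qquad\operatorname{tr}(P^\perp S)\le\sigma^{-2}\,\mathbb E_\Pi|P^\perp Y|^2\lesssim\varepsilon. \tag{12}$$
Let $s_1\ge\dots\ge s_D\ge0$ be the eigenvalues of $S$, and let $t_1\ge\dots\ge t_d$ be those of its compression to $T_x\mathcal M$. By (12), $t_j=1+O(\varepsilon)$ and
$$\sum_{j\le d}(s_j-t_j)+\sum_{j>d}s_j=\operatorname{tr}(P^\perp S)\lesssim\varepsilon.$$
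Cauchy interlacing [10, Section 4.3] gives $s_j\ge t_j$, so every summand is nonnegative. Since $\lambda_j=1-s_j$ by (1), this proves (3).

Finally, (2) and (3) give
$$\tfrac12\varpi^4\sum_{j>d}s_j-C_\varpi\varepsilon^4\le T_{\sigma,\varpi}(Q)(y)-d\le4\sum_{j>d}s_j, \tag{13}$$
which implies (4). $\square$

### D.4 Sharpness

*Proof of Theorem 4.2.* We have $\sigma^2\Lambda_f\le C_{\rm den}(\sigma/\tau_0)^2$. For small $c_{\rm loc}$, the upper bound in (5) therefore follows from (4).

For the lower bound, apply Sections D.1–D.3 to $Q_\circ$, represented with the sphere of radius $\tau_0$ as latent manifold. This sphere has chart and density bounds depending only on $d$ and $\tau_0$. Its density is constant, so we may take $\Lambda_f=0$. Then $G=0$ and $\varepsilon=(\xi_0/\sigma)^2+(\sigma/\tau_0)^2$.

Let $n$ be the outward radial unit vector at $x$. In the units of Section D.1,
$$X=\tau_0(\Theta-n),\qquad\xi=B\xi_0\Theta,\qquad y=\pm\xi_0n.$$

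**Step 1: The radial variance.** Lemma D.3 and (8) give $\mathbb E|PX|^2\asymp1$. Hence (11) yields
$$\operatorname{Cov}(X_n,V_n)=\mathbb E|P_Xn|^2=\mathbb E(1-\Theta_n^2)=\tau_0^{-2}\,\mathbb E|PX|^2\asymp\tau_0^{-2}.$$
In particular, $\mathbb E\Theta_n^2\ge1/2$ for small $\varepsilon$. By (9), $\|V_n\|_2=\|X_n-R_n\|_2\lesssim\tau_0^{-1}$, so Cauchy–Schwarz forces $\operatorname{Var}X_n\gtrsim\tau_0^{-2}$.

The weight defining $\nu$ involves only $X$, so under $\nu$ the sign $B$ is still fair and independent of $\Theta$. Consequently,
$$\operatorname{Var}Y_n=\operatorname{Var}X_n+\xi_0^2\,\mathbb E\Theta_n^2\gtrsim\tau_0^{-2}+\xi_0^2\asymp\varepsilon.$$
By Lemma D.1 and (9), passing to $\Pi$ changes this variance by $O(\varepsilon\|Y_n\|_4^2)=O(\varepsilon^2)$. Thus $\langle n,Sn\rangle\gtrsim\varepsilon$.

**Step 2: The bias.** The orthogonal map $2nn^\top-I_D$ fixes $y$ and preserves the law of $Y$, so it commutes with $S$. Hence $n$ is an eigenvector of $S$. Its eigenvalue is at most $\operatorname{tr}(P^\perp S)\lesssim\varepsilon$, so it is one of $s_{d+1},\dots,s_D$. Now (13) gives
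$$T_{\sigma,\varpi}(Q_\circ)(y)-d\ge c_\varpi\varepsilon-C_\varpi\varepsilon^4\gtrsim_\varpi\varepsilon$$
for $Q_\circ$-almost every $y$, once $c_{\rm loc}$ is small. This proves (5).

**Step 3: The best scale.** Writing $\sigma^2=t\,\xi_0\tau_0$ turns the right side of (5) into $(t+t^{-1})\,\xi_0/\tau_0$. This is at least $2\xi_0/\tau_0$ and has that order when $t\asymp1$. Such scales satisfy both constraints in (5) for all sufficiently small $\xi_0$. $\square$
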